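# The Thermodynamic Cost of Chaos in Asymmetric Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative memories with asymmetric couplings can be chaotic, and simulations link the onset of chaos to a rise in entropy production. We determine how much dissipation chaos requires. Consider Glauber networks with $M\ge3$ patterns and bounded couplings. As $h\to0$, the least entropy production per spin compatible with Kolmogorov–Sinai entropy $h$ has exact order $h^{2M+2}$. The lower bound holds for every stationary state, and for the Lyapunov exponents of almost every initial condition. It follows from a general inequality: the entropy of an analytic flow in $\mathbb R^M$ is at most a constant times the $(M+1)$-th root of its mean speed. The matching upper bound is attained by strange attractors of a sequence memory near an exceptional point.

## Introduction

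Associative memories store patterns in the couplings of a spin network (Hopfield, 1982). Asymmetric couplings let them replay sequences (Amari, 1972; Sompolinsky and Kanter, 1986), and their overlaps with the patterns obey a low-dimensional differential equation. Aguilera et al. (2025) interpreted this equation as a continuous-time recurrent neural network with explicit thermodynamics. They found a chaotic four-pattern network numerically, and observed that its positive Lyapunov exponent appears together with large entropy production. This raises the question of how much a network *must* dissipate to be chaotic at a given rate.

Entropy production has also been computed in chaotic chemical systems (Gaspard, 2020) and random neural networks (Pham et al., 2024). More recently, Tamano and Saito (2026) related its fluctuations to chemical chaos, and Matsumoto and Sasa (2026) recovered the Kolmogorov–Sinai entropy from a master equation. These works do not determine a minimal cost. Nor do the general tools of ergodic theory. Ruelle's inequality bounds entropy by derivatives of the vector field, which need not be small when dissipation is small. Local entropy estimates for analytic maps (Yomdin, 1987; Binyamini and Novikov, 2019) have only logarithmic decay rates.

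In this work we show that the minimal cost is a power law, and we find its exponent for every number of patterns. We first bound the speed of the overlaps by the dissipation. We then prove a sharp inequality between speed and entropy for all analytic flows. Finally, we construct networks that attain it.

## Asymmetric associative memories and their dissipation

### Stochastic dynamics and mean-field limit

There are $N$ spins $x_i=\pm1$ with labels $\xi_i\in\{\pm1\}^M$. Each label has limiting frequency $2^{-M}$, as holds almost surely for independent unbiased patterns. We write $\mathbb E$ for the average over a uniform label, and set
$$m=\frac1N\sum_i\xi_ix_i,\qquad u(m)=\Theta+Am.$$
The inverse temperature is absorbed into $\Theta$ and $A$. Spin $i$ flips at rate $\frac12(1-x_i\tanh u_i)$, where $u_i=\xi_i^\top u(m)-N^{-1}\xi_i^\top A\xi_i\,x_i$ is its field without self-coupling.

The drift of $m$ converges uniformly to the right side of
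$$\dot m=F(m)=-m+\nabla\psi(u(m)),\qquad \psi(u)=\mathbb E\log\cosh(\xi^\top u).\tag{1}$$
Its martingale part has variance $O(1/N)$ per unit time. By Gronwall's inequality, $m$ follows the flow $\phi^t$ of (1) on bounded time intervals, uniformly in the initial state. Hence every weak limit of the stationary laws of $m$ is invariant under $\phi^t$.

The state space is the convex body $K=\{\mathbb E[\xi s(\xi)]:|s|\le1\}$, and $\nabla\psi$ is a diffeomorphism onto its interior. By variation of constants, $K$ is forward invariant, and for $t\ge1$ all trajectories lie in a compact subset of its interior.

### Entropy production and speed

The entropy flux to the environment is
$$\sum_i\langle u_i(\tanh u_i-x_i)\rangle=N\langle u^\top F\rangle+o(N).$$
The Shannon entropy lies in $[0,N\log2]$, so it does not affect stationary or long-time averages. The entropy production per spin, in an invariant probability measure or along a trajectory, is therefore
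$$\sigma(\mu)=\int u^\top F\,d\mu,\qquad \bar\sigma(m)=\limsup_{t\to\infty}\frac1t\int_0^t(u^\top F)(\phi^sm)\,ds.$$
No equiprobability assumption on the microstates is needed here.

Let $\psi^*$ be the Legendre transform of $\psi$, and put $\theta=\nabla\psi^*(m)$. Then $F=\bar H(u-\theta)$, where $\bar H$ is the average of $\nabla^2\psi$ over the segment from $\theta$ to $u$. Thus
$$u^\top F=\frac{d}{dt}\psi^*(m)+F^\top\bar H^{-1}F.\tag{2}$$
Since $0<\bar H\le\mathbb E\,\xi\xi^\top=I$, we obtain
$$\sigma(\mu)\ge\Big(\int|F|\,d\mu\Big)^2,\qquad \bar\sigma(m)\ge\bar v(m)^2,\tag{3}$$
where $\bar v(m)=\limsup_{t\to\infty} t^{-1}\int_0^t|F(\phi^sm)|\,ds$ is the mean speed.

### The cost of chaos

Let $h(\mu)$ be the Kolmogorov–Sinai entropy of $\phi^1$. With $s_i$ denoting singular values, the total positive Lyapunov exponent is
$$\chi(m)=\limsup_{t\to\infty}\frac1t\log\mathcal J_t(m),\qquad \mathcal J_t(m)=\prod_i\max\{1,s_i(D\phi^t(m))\}.$$
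A measure is *physical* if it describes the time averages of a set of initial conditions of positive volume.

**Theorem 1.** *Let $M\ge3$ and $L>1$. There are $c,C,h_0>0$, depending only on $M$ and $L$, with the following properties.*

*(a) For every $\Theta$ and every $A$ with $\|A\|\le L$,*
$$\sigma(\mu)\ge c\,h(\mu)^{2M+2},\qquad \bar\sigma(m)\ge c\,\chi(m)^{2M+2}$$
*for every invariant measure $\mu$ and Lebesgue-almost every $m\in K$.*

*(b) For every $0<h\le h_0$, some network with $\|A\|\le L$ has an ergodic physical measure $\mu$ with*
$$h(\mu)\ge h,\qquad\sigma(\mu)\le C\,h^{2M+2}.$$

The excluded cases have no chaos: planar flows have zero entropy, and (1) does not expand distances if $\|A\|\le1$. Part (a) rests on the following result.

**Theorem 2.** *Let $M\ge2$, and let $K\subset\mathbb R^M$ be compact and forward invariant for a real vector field $F$. Suppose $F$ extends holomorphically to the complex $R$-neighbourhood of $K$, with $|F|\le b$ there. Then, with $C=C(M,R,b,\operatorname{diam}K)$,*
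$$h(\mu)\le C\Big(\int|F|\,d\mu\Big)^{1/(M+1)},\qquad \chi(x)\le C\,\bar v(x)^{1/(M+1)}$$
*for every invariant measure $\mu$ on $K$ and Lebesgue-almost every $x\in K$.*

For (1) we can take $R=\pi/(4L\sqrt M)$ and $b$ independent of $\Theta$, because $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. So Theorem 2 and (3) give Theorem 1(a).

## Entropy of slow analytic flows

The exponent $1/(M+1)$ is familiar from the freezing method for slowly varying linear systems (Alekseev and Vinograd, 1966). Here the frozen Jacobian may be strongly unstable, so linear estimates do not suffice. We cut trajectories into blocks on which they are nearly linear, and count the ways of joining the blocks algebraically.

After rescaling space and time, we may assume that
$$|F|,\ \|DF\|,\ \|D^2F\|\le\kappa$$
on the complex $1/\kappa$-neighbourhood of $K$. The small number $\kappa=\kappa(M)\le1/4$ is fixed after Lemma 5. Constants $C$ depend only on $M$, except that those counting trajectories may also depend on $\operatorname{diam}K$.

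For $0<\epsilon\le1$ and $t\ge\epsilon^{-2}$, let $X_{t,\epsilon}$ consist of the points of $K$ whose trajectory has length at most $\epsilon^{M+1}t$ during $[0,3t]$. Note that $\epsilon t\ge\sqrt t$.

**Proposition 3.** *For $e^{-t}\le\eta\le1$, the set $X_{t,\epsilon}$ can be divided into at most $e^{C\epsilon t}\eta^{-M}$ pieces, such that trajectories from one piece stay within distance $\eta$ of each other during $[0,t]$.*

### Dividing trajectories into blocks

Fix a trajectory $x(\cdot)$ from $X_{t,\epsilon}$, and let $\ell(I)$ be its length during $I$. Put $t_0=0$. Given $t_k<t$, let $\lambda_k$ be the largest absolute real part of an eigenvalue of $B_k=DF(x(t_k))$. Let $T_k$ be the largest power of two in $[1,t]$ such that
$$\ell(I_k)\le(1+\lambda_kT_k)T_k^{-M},\qquad I_k=[t_k,t_k+2T_k].\tag{4}$$
The value $1$ always qualifies. Set $t_{k+1}=t_k+T_k$, and stop when $t_{n+1}\ge t$.

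Let $r_k\le2$ be the right side of (4), rounded up to an integer power of two. Let $c_k$ be a point of $r_k\mathbb Z^M$ nearest to $x(t_k)$. We call $(T_k,r_k,c_k)_{k\le n}$ the *code* of the trajectory, and define weights
$$a_k=1+\lambda_kT_k+\epsilon T_k+(\epsilon T_k)^{-1}.$$

**Lemma 4.** *We have $\sum_ka_k^{1/(M+1)}\le C\epsilon t$, and at most $e^{C\epsilon t}$ codes occur.*

*Proof.* At most two blocks have $T_k>t/2$. They satisfy $a_k\le5t$, and so contribute $O(\sqrt t)$.

For every other block, (4) fails at $2T_k$. Hence the uncentred maximal function $f^*$ of $f=|\dot x|\mathbf 1_{[0,3t]}$ satisfies
$$f^*\ge2^{-M-2}(1+\lambda_kT_k)T_k^{-M-1}\quad\text{on }[t_k,t_{k+1}].$$
Integrating the weak $(1,1)$ maximal inequality gives $\int_0^{2t}(f^*)^q\le C_q\,t\,\epsilon^{q(M+1)}$ for $0<q<1$. Taking $q=1/(M+1)$ and $q=2/(M+1)$, we get, over these blocks,
$$\sum(1+\lambda_kT_k)^{1/(M+1)}\le C\epsilon t,\qquad\sum T_k^{-1}\le C\epsilon^2t.$$
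In particular $n+1\le C\epsilon t$. Together with $\sum T_k\le2t$, this proves the first claim.

The positive integers $d_k=\lceil\log_2a_k\rceil$ have sum at most $C\epsilon t$, so there are at most $2^{C\epsilon t}$ sequences $(d_k)$. Fix one. There are at most $Ct^C$ choices of $(T_0,r_0,c_0)$. The ratios $T_k/T_{k-1}$ and $r_k/r_{k-1}$ are powers of two between $(a_{k-1}a_k)^{-C}$ and $(a_{k-1}a_k)^C$. Also $|c_k-c_{k-1}|\le C(r_{k-1}+r_k)$. Each further triple therefore has at most $2^{C(d_{k-1}+d_k)}$ choices. Multiplying proves the second claim. ∎

### Coordinates on a block

We write $\|w\|_J$ for the supremum of $|w|$ on $J$. Parameter vectors $z$ carry the maximum norm.

**Lemma 5.** *For each subinterval $J\subset I_k$ there are linear maps*
$$\pi_J:C(J,\mathbb C^M)\to\mathbb C^M,\qquad \iota_J:\mathbb C^M\to C(J,\mathbb C^M),$$
*and an operator $G_J$ on $C(J,\mathbb C^M)$, with the following properties.*

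*(i) $\|\pi_J\|\le1$, $\|\iota_J\|\le M$ and $\|G_J\|\le C/r_k$. The map $\pi_J$ sends real functions to real vectors.*

*(ii) $\dot w-B_kw=f$ and $\pi_Jw=z$ hold if and only if $w=\iota_Jz+G_Jf$.*

*(iii) There is $c=c(M)>0$ such that, if $\dot w=(B_k+E(s))w$ on $I_k$ with $\|E\|\le cr_k$, then*
$$\|w\|_{I_k}\le\exp\big(C(1+\lambda_kT_k+T_k/|J|)\big)\,|\pi_Jw|.$$

*Proof.* Triangularize $B_k$ unitarily. For each eigenvalue $\zeta$, solve $\dot y=\zeta y+f$ from the left endpoint if $\operatorname{Re}\zeta\le0$, and from the right endpoint otherwise. This scalar operator has norm at most $\min(2T_k,1/|\operatorname{Re}\zeta|)$, a number at least $1$. Back substitution gives a right inverse $G$ of $d/ds-B_k$. Its norm is at most $C$ times the product of these numbers, so
$$\|G\|\le CT_k^M/(1+\lambda_kT_k)\le 2C/r_k.$$

Choose an Auerbach basis of the real solutions of $\dot v=B_kv$ in the norm $\|\cdot\|_J$. Extend its unit coordinate functionals by Hahn–Banach, and complexify. This defines $\iota_J$ and $\pi_J$. With $G_J=(1-\iota_J\pi_J)G$, we have (i) and (ii).

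In (iii), on every subinterval $I'$ we have
$$\|w-\iota_{I'}\pi_{I'}w\|_{I'}\le Cc\|w\|_{I'}.\tag{5}$$
In particular $\|w\|_J\le2M|\pi_Jw|$ when $c$ is small.

Turán's inequality (Nazarov, 1993) states that, for $v=\sum_{j=1}^M\alpha_je^{\zeta_js}$ and intervals $J'\subset I'$,
$$\|v\|_{I'}\le e^{|I'|\max|\operatorname{Re}\zeta_j|}\,(C|I'|/|J'|)^{M-1}\|v\|_{J'}.$$
By continuity it applies to each coordinate of a solution of $\dot v=B_kv$. Put $\tau=\min(|J|,1/\lambda_k)$. If $|J'|=\tau$ and $|I'|\le2\tau$, this inequality and (5) give $\|w\|_{I'}\le C\|w\|_{J'}$ for small $c$. Starting inside $J$, at most $1+2T_k/\tau$ such steps reach any point of $I_k$. ∎

Now fix a code and one trajectory $\bar x$ with that code. We use the values of $B_k,\lambda_k,a_k$ belonging to $\bar x$. Every trajectory $x$ with this code satisfies $\|x-\bar x\|_{I_k}\le C_0r_k$, where $C_0=M+2$.

On the complex ball $\|w\|_{I_k}\le6MC_0r_k$, (4) gives
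$$\|DF(\bar x+w)-B_k\|\le\kappa(6MC_0+1)r_k.$$
Fix $\kappa$ so small that this is at most $cr_k$, and that the right side of
$$w=C_0r_k\,\iota_{I_k}z+G_{I_k}\big(F(\bar x+w)-F(\bar x)-B_kw\big)$$
is a $\frac12$-contraction in $w$. For $|z|<3$ it maps the ball into itself.

The fixed point $\Phi_k(z)$ is holomorphic and $C$-Lipschitz in $z$. The function $\bar x+\Phi_k(z)$ solves the differential equation, and $\pi_{I_k}\Phi_k(z)=C_0r_kz$. By uniqueness, every trajectory with our code equals $\bar x+\Phi_k(z_k)$ on $I_k$, for some $z_k\in[-1,1]^M$.

On the overlap $J_k=I_{k-1}\cap I_k$, regarded as a subinterval of $I_k$, define
$$H_k(z,z')=\frac{\pi_{J_k}\big(\Phi_k(z')-\Phi_{k-1}(z)\big)}{6MC_0(r_{k-1}+r_k)}.$$
Then $|H_k|\le1$, and our trajectories satisfy $H_k(z_{k-1},z_k)=0$.

The function $w=D\Phi_k(z')\zeta$ solves the variational equation, and $\|w\|_{I_k}\ge C_0r_k|\zeta|$. Moreover $T_k/|J_k|\le a_{k-1}a_k$ and $r_{k-1}/r_k\le(a_{k-1}a_k)^C$. Lemma 5(iii) therefore gives
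$$\|(\partial_{z'}H_k)^{-1}\|\le\exp(Ca_{k-1}a_k).\tag{6}$$

### Counting chains of blocks

A Lipschitz estimate would let each link contribute the logarithm of its expansion to the entropy. For analytic links, an arbitrarily small power of that logarithm suffices.

**Lemma 6.** *Let $H_1,\dots,H_n$ be holomorphic maps from $\{|z|,|z'|<3\}\subset\mathbb C^{2M}$ to $\mathbb C^M$. Suppose $|H_k|\le1$ and $\|(\partial_{z'}H_k)^{-1}\|\le e^{\Lambda_k}$, with $\Lambda_k\ge1$. Let $0<\alpha\le1$ and $W=\sum_k\Lambda_k^\alpha$. For $0<\eta\le1$, the chains*
$$(z_0,\dots,z_n)\in[-1,1]^{M(n+1)},\qquad H_k(z_{k-1},z_k)=0\quad(1\le k\le n),$$
*can be covered by at most*
$$C\exp\big(CW+C(\log\log(3/\eta))^2\big)\,\eta^{-M}$$
*sets of diameter at most $\eta$. Here $C=C(M,\alpha)$.*

*Proof.* Assume $n\ge1$. The degree of a complex affine algebraic set means the sum of the degrees of its irreducible components. It is submultiplicative under products and intersections, and does not increase on taking the closure of a linear image (Heintz, 1983). Consider a rational map whose numerators and common denominator have degree at most $d$. It multiplies the degree of a set of dimension at most $M$ by at most $d^M$, as one sees by pulling back a generic linear section of each image component.

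Organize the links into a binary tree. The nodes at level $j$ are the nonempty integer intervals $P=((i-1)2^j,i2^j]\cap(0,n]$. For $P=(p,q]$, let $H_P$ be the list of its equations in $(z_p,\dots,z_q)$. Let $Z_P$ be the set of complex solutions with norm at most $1+2^{-j-1}$. Put
$$\Gamma_P=A_0\sum_{k\in P}\Lambda_k,$$
with $A_0=A_0(M)$ large.

On the polydisc of radius $2$, the first two derivatives of $H_P$ are bounded by $C$. Its derivative $D'H_P$ with respect to all entries but the first is block bidiagonal, so its inverse has norm at most $e^{\Gamma_P}$. For $S\ge4\Gamma_P$, Taylor truncation gives a polynomial map $H_P^S$ of degree at most $CS$, within $e^{-2S}$ of $H_P$ in $C^2$ on this polydisc.

The quantitative inverse function theorem gives the following for $f=H_P$ or $H_P^S$:

$(*)$ If $|y|\le7/4$ and $|f(y)|\le e^{-3\Gamma_P}$, then $f$ has a zero with the same first entry as $y$, within distance $4e^{\Gamma_P}|f(y)|$ of $y$.

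Say that an algebraic set $V$ of dimension at most $M$ has *precision* $S$ for $P$ if every $z\in Z_P$ is within $e^{-S}$ of a point of $V$ with the same first entry. Let $D_P(S)\ge1$ be the least degree of a nonempty such set. We bound it in three steps.

*One link.* Take $S=4\Gamma_P$. By $(*)$, each point of $Z_P$ is approximated by a zero of $H_P^S$. At that zero $D'H_P^S$ is invertible, so it lies on an $M$-dimensional component of the zero set. Hence
$$D_P(4\Gamma_P)\le(C\Gamma_P)^M.\tag{7}$$

*Improving precision.* Keep the first entry fixed, and apply Newton's map
$$y\mapsto y-(D'H_P^S(y))^{-1}H_P^S(y)$$
to the remaining entries. If $y$ approximates $z\in Z_P$ with precision $S\ge4\Gamma_P$, Taylor's formula puts its image within $Ce^{\Gamma_P-2S}\le e^{-3S/2}$ of $z$. Since $|P|\le S$, Cramer's rule shows that this map has degree at most $CS^2$. Thus $D_P(3S/2)\le S^CD_P(S)$. Iterating,
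$$\log D_P(S)\le\log D_P(4\Gamma_P)+C\log^2S.\tag{8}$$

*Joining.* Suppose $P$ has children $P_1=(p,l]$ and $P_2=(l,q]$. Take sets $V_1,V_2$ of precision $6\Gamma_P$ for them. For a generic $\tau\in\mathbb C^M$ with $|\tau|\le e^{-6\Gamma_P}$, the set
$$V=\{(y,y')\in V_1\times V_2:\ y'_l-y_l=\tau\}$$
has dimension at most $M$, by the theorem on generic fibres. Its degree is at most $\deg V_1\deg V_2$.

Given $z\in Z_P$, approximate its first part by $y\in V_1$. In its second part, replace $z_l$ by $y_l+\tau$. By $(*)$, an exact chain starts at $y_l+\tau$ and stays within $Ce^{-5\Gamma_P}$ of that second part. This chain belongs to $Z_{P_2}$, because the allowed radius there is larger by $2^{-j-1}$, while $\Gamma_P\ge A_02^{j-1}$. Approximate it by $y'\in V_2$. Then $(y,y')\in V$, and deleting the entry $y'_l$ gives a point within $e^{-4\Gamma_P}$ of $z$. Hence
$$D_P(4\Gamma_P)\le D_{P_1}(6\Gamma_P)\,D_{P_2}(6\Gamma_P).\tag{9}$$
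A node with one child can use that child's set.

Let $W_P=\sum_{k\in P}\Lambda_k^\alpha$. Since $\Gamma_P\le A_0W_P^{1/\alpha}$, we have $\log^2(6\Gamma_P)\le CW_P^{1/2}$. Level $j$ has at most $2n2^{-j}$ nodes, and $n\le W$. By (7)–(9) and Cauchy–Schwarz, the root $P_*$ satisfies
$$\log D_{P_*}(4\Gamma_{P_*})\le C\sum_PW_P^{1/2}\le C\sum_j(2n2^{-j}W)^{1/2}\le CW.$$
Put $\delta=\eta/12$. By (8), all real chains lie within $\delta$ of an algebraic set $V$ with
$$\dim V\le M,\qquad \log\deg V\le CW+C(\log\log(3/\eta))^2.$$

We finish with a volume count, as in Gromov (2003). Take a maximal $6\delta$-separated set of real chains, and choose a point of $V$ within $\delta$ of each. The Euclidean $\delta$-balls around these points are disjoint and lie in
$$Q=\{|\operatorname{Re}z|\le2,\ |\operatorname{Im}z|\le2\delta\}.$$
Let $V'$ be a component of dimension $d$. Wirtinger's formula expresses its volume as the sum of the volumes of its coordinate projections to $\mathbb C^d$, counted with multiplicity. So
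$$\operatorname{vol}(V'\cap Q)\le(M(n+1))^d(16\delta)^d\deg V'.$$
By Lelong's inequality, each ball centred on $V'$ contains at least $\pi^d\delta^{2d}/d!$ of this volume (see Chirka, 1989, for both facts). There are therefore at most $C(n+1)^M\eta^{-M}\deg V$ separated chains. The $6\delta$-balls around them give the cover. ∎

### From counting to entropy

*Proof of Proposition 3.* For each code, apply Lemma 6 with $\Lambda_k=Ca_{k-1}a_k$ from (6), with $\alpha=1/(2M+2)$, and with resolution $\eta/C$. By Lemma 4,
$$W\le C\sum_ka_k^{1/(M+1)}\le C\epsilon t.$$
The double logarithm contributes $O(\log^2(2t))=O(\epsilon t)$. The maps $\Phi_k$ are uniformly Lipschitz, and there are at most $e^{C\epsilon t}$ codes. ∎

*Proof of Theorem 2.* Let $\nu$ be ergodic for $\phi^1$, and let $v=\int\ell([0,1])\,d\nu\le\kappa$. If $3v<\epsilon^{M+1}\le1$, the ergodic theorem gives $\nu(X_{t,\epsilon})\to1$.

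By Katok (1980), $h(\nu)$ is the limit, as $\eta\to0$, of the exponential growth rate of the number of Bowen balls of radius $\eta$ needed to cover measure $1/2$. Proposition 3 gives $h(\nu)\le C\epsilon$, and hence $h(\nu)\le Cv^{1/(M+1)}$. Ergodic decomposition and Jensen's inequality prove the first bound.

For the second, take $\eta=e^{-t}$. If $x,x'$ lie in the same piece, Taylor's formula and Gronwall's inequality give
$$|x'-x|\le\eta,\qquad|D\phi^t(x)(x'-x)|\le\eta+e^{\kappa t}\eta^2\le2\eta.$$
The piece therefore lies in a box of volume $(4\eta)^M/\mathcal J_t(x)$. With $C$ from Proposition 3,
$$\operatorname{vol}\{x\in X_{t,\epsilon}:\mathcal J_t(x)\ge e^{(C+1)\epsilon t}\}\le4^Me^{-\epsilon t}.$$
Apply Borel–Cantelli over integer $t$, for each rational $\epsilon$. Almost every $x$ with $3\bar v(x)<\epsilon^{M+1}$ then has $\chi(x)\le(C+1)\epsilon$. ∎

## Sequence memories as optimal generators of chaos

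We now prove Theorem 1(b). The scaling is the classical one for nilpotent equilibria (Arneodo et al., 1985; Barrientos et al., 2011). The route from saddle-focus loops to Hénon-like maps is also classical (Ovsyannikov and Shilnikov, 1986; Homburg, 2002). We give the details because the entropy estimate must be uniform in the scaling parameter.

### Reduction to a scalar equation

Choose small $\vartheta,g>0$ so that $(1+g)/s_0<L$, where $s_0=\operatorname{sech}^2\vartheta$. Put $m^*=(\tanh\vartheta)e_M$. Averaging over the labels gives
$$\nabla\psi(\vartheta e_M+v)=m^*+s_0v+Q(v),$$
where $Q(v)=O(|v|^2)$ and $Q_M(v)=-s_0(\tanh\vartheta)|v|^2+O(|v|^3)$.

Fix real $b_0,\dots,b_M$ and $b_*>0$, and set $\varrho=gs_0b_*/\tanh\vartheta$. Let $U$ be the nilpotent shift, with $(Uy)_j=y_{j+1}$ for $j<M$. Define
$$A=\frac1{s_0}\Big(I+gU+g\sum_{j=1}^M\epsilon^{M+1-j}b_j\,e_Me_j^\top\Big),\qquad
\Theta=\Big(\vartheta+\frac{g\varrho b_0}{s_0}\epsilon^{2M}\Big)e_M-Am^*.\tag{10}$$
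For small $\epsilon$ we have $\|A\|\le L$. Each pattern sustains itself and excites its neighbour in a chain, and weak feedback closes the chain. At $\epsilon=0$, the Jacobian at $m^*$ is the single Jordan block $gU$, an exceptional point of order $M$.

Substitute $m_j=m_j^*+\varrho\,\epsilon^{M+j-1}Y_j$, and use the time $g\epsilon t$. Then $u-\vartheta e_M=s_0^{-1}\varrho\,\epsilon^M(Y_1e_1+O(\epsilon))$, and (1) becomes
$$Y_j'=Y_{j+1}+O(\epsilon)\quad(j<M),\qquad
Y_M'=b_0+\sum_{j=1}^Mb_jY_j-b_*Y_1^2+O(\epsilon).\tag{11}$$
The error bounds hold in every $C^k$ norm on compact sets of variables and coefficients.

### Example: a third-order equation

Let $\nu=\sqrt{11/19}$ and $\alpha=15\nu/19$. For small $\gamma$, consider
$$Y'''+\gamma Y''+Y'+\tfrac12Y^2=2\alpha^2.\tag{12}$$
Its equilibria $P_\pm$, at $Y=\pm2\alpha$, are saddle-foci. Their real eigenvalues are $\mp\nu_\pm$, where $\nu_\pm^3\mp\gamma\nu_\pm^2+\nu_\pm=2\alpha$.

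We use two known facts at $\gamma=0$ (see Barrientos et al., 2011, Section 5).

- The solution $Y_0=\alpha\big(11\tanh^3(\nu t/2)-9\tanh(\nu t/2)\big)$ joins the one-dimensional manifolds $W^u(P_-)$ and $W^s(P_+)$ (Kuramoto and Tsuzuki, 1976).
- The surfaces $W^u(P_+)$ and $W^s(P_-)$ meet along an orbit where they cross topologically (Ibáñez and Rodríguez, 2005).

**Lemma 7.** *There are arbitrarily small $\gamma_0>0$ at which $P_-$ has a homoclinic loop whose analytic splitting function changes sign at $\gamma_0$.*

*Proof.* We first show that the connection $Y_0$ breaks. Otherwise there is an analytic family of connections $Y(t;\gamma)$, and $v=\partial_\gamma Y|_{\gamma=0}$ solves
$$v'''+v'+Y_0v=-Y_0''.\tag{13}$$
Near $P_\pm$, the connection is a convergent power series in $\gamma$ and $e^{\mp\nu_\pm t}$. Put $k=\nu/(3\nu^2+1)$, so that $\nu_\pm'(0)/\nu=\pm k$. Then $v\mp ktY_0'$ has period $\varpi=2\pi i/\nu$ when $\pm\operatorname{Re}t$ is large.

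The function $Y_0$ has period $\varpi$, with one pole $t_*=\varpi/2$ in the period strip. Continue $v$ around a long rectangle of height $|\varpi|$. One circuit around $t_*$ then adds $2k\varpi Y_0'\neq0$ to $v$.

On the other hand, $Y_0\sim120(t-t_*)^{-3}$. So $t_*$ is a regular singular point of (13), with exponents $-4$ and $(7\pm i\sqrt{71})/2$. No exponent is an integer at least $-2$, so (13) has a Laurent solution starting at order $-2$. The homogeneous solution with exponent $-4$ is $Y_0'$, which is also single-valued. A circuit can therefore change $v$ only by a combination of the two solutions with nonreal exponents. This is a contradiction.

Thus the separatrix of $P_-$ arrives near $P_+$ with an analytic displacement $d(\gamma)$ from $W^s(P_+)$, where $d(0)=0$ and $d\not\equiv0$. For small $\gamma>0$ it leaves through a small cylinder around $W^s_{\rm loc}(P_+)$. As $\gamma\downarrow0$, the direction of $d(\gamma)$ converges and the transit time diverges. The exit point therefore approaches the circle cut out by $W^u_{\rm loc}(P_+)$, while winding around it infinitely often.

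By the topological crossing, the flow carries a short arc of this circle to a section near $P_-$, with its endpoints on opposite sides of $W^s_{\rm loc}(P_-)$. For small $\gamma$, each sweep of the exit point along this arc forces the splitting function to change sign. ∎

**Lemma 8.** *For every $b>0$, there are a parameter arc $\gamma(a)$, $|a|\le3$, and coordinates on transverse sections, in which (12) has return maps*
$$(X_1,X_2)\mapsto(X_1^2+a+X_2,\,0)+B(X_1,X_2,a),\qquad\|B\|_{C^2([-3,3]^3)}<b.\tag{14}$$

*Proof.* Take a small $\gamma_0$ from Lemma 7. The eigenvalues at $P_-$ are $\nu_-(1,-\rho\pm i\omega)$, where $\rho=\frac12+\gamma/(2\nu_-)\in(\frac12,1)$. A resonance requires $2\rho l\in\mathbb Z$ for some positive integer $l$ no larger than its order. So the least resonant order tends to infinity as $\gamma_0\downarrow0$.

Absence of resonances up to a sufficiently high order, locally uniform in the spectrum, gives $C^8$ linearizing coordinates that are jointly $C^8$ in the parameter. This is Sternberg's theorem with parameters (Takens, 1971; Ilyashenko and Yakovenko, 1991). Denote these coordinates by $(w,z)\in\mathbb C\times\mathbb R$.

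Normalize them so that the separatrix leaves through $(0,1)$ and returns at $(1,s(\gamma))$. Here $s$ is a nonvanishing $C^7$ multiple of an odd power of $\gamma-\gamma_0$. A point $(x,z)$ of the section $\{w=x>0\}$, with $z>0$, reaches $\{z=1\}$ at $w=xz^{\rho-i\omega}$. It then returns by a local diffeomorphism whose second component is $s+\operatorname{Re}(\beta w)+O(|w|^2)$, with $\beta\ne0$.

Let $z_n=z_0e^{-2\pi n/\omega}$ be the successive local maxima of $\operatorname{Re}(\beta z^{\rho-i\omega})$. They are nondegenerate and have positive values. Put
$$z=z_n(1+\zeta),\qquad p=z_n^\rho,\qquad q=z_n^{1-\rho}.$$
Both $q$ and $p/q$ decay exponentially in $n$. The return map is
$$x\mapsto1+pf_1,\qquad\zeta\mapsto(s/p+f_2)/q-1,$$
where $f_i(x,\zeta,p,\gamma)$ is $C^7$ up to $p=0$ and independent of $n$. At $(x,\zeta,p)=(1,0,0)$ we have $f_2=\partial_xf_2>0$, $\partial_\zeta f_2=0$ and $\partial_\zeta^2f_2<0$.

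By the implicit function theorem, choose $(\bar x,\bar\zeta)$ near $(1,0)$ with $\bar x=1+pf_1$ and $\partial_\zeta f_2=0$. Let $g_0,g_1,g_2$ be the values of $f_2,\partial_xf_2,\frac12\partial_\zeta^2f_2$ there. In the coordinates
$$\zeta=\bar\zeta+qX_1/g_2,\qquad x=\bar x+q^2X_2/(g_1g_2),$$
Taylor's formula gives the map
$$\big(X_1^2+a+X_2+O(q),\ O(p/q)\big),\qquad a=\frac{g_2}{q^2}\Big(\frac sp+g_0-q(1+\bar\zeta)\Big).$$
The derivatives of $\log p$ and $\log q$ in $\gamma$ are $O(n)$. So the remainders have $C^2$ norm $O(n^2(q+p/q))\to0$ in $(X_1,X_2,\gamma)$.

Since $s$ changes sign, for large $n$ there is $\gamma_n$ with $a(\gamma_n)=0$. There $|s|\asymp p$, so $\Delta=|\gamma_n-\gamma_0|$ is exponentially small. On $|\gamma-\gamma_n|\le\Delta/2$ we have
$$|a'|\asymp q^{-2}\Delta^{-1},\qquad|a''|\le Cq^{-2}\Delta^{-2}.$$
Hence $a$ covers $[-3,3]$, and the first two derivatives of its inverse tend to zero. Taking $n$ large proves (14). ∎

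### Attractors for any number of patterns

We use the following consequence of Berger (2019a, Theorem 0.1; 2019b, Theorem 0.1 and Theorem A).

> There are $b_H,\lambda_H>0$ such that every family of embeddings of the form (14), with $b=b_H$, has a positive-measure set of parameters $a$ with the following property. The map has an ergodic physical Sinai–Ruelle–Bowen measure in $[-3,3]^2$, with a Lyapunov exponent at least $\lambda_H$.

*Proof of Theorem 1(b).* Fix the arc and sections of Lemma 8 with $b=b_H/3$. The orbit segments defining the return maps lie in a fixed ball and have bounded duration. Every sufficiently $C^3$-small perturbation of the family (12) on that ball still has return maps (14), with $b=b_H$ and uniformly bounded return times.

For $M>3$, consider
$$(1+\delta D)^{M-3}(Y'''+\gamma Y''+Y')=2\alpha^2-\tfrac12Y^2,\tag{15}$$
where $D$ is the time derivative. The variables $R_i=(1+\delta D)^{i-1}(Y'''+\gamma Y''+Y')$, for $1\le i\le M-3$, satisfy
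$$\delta R_i'=R_{i+1}-R_i,\qquad R_{M-2}:=2\alpha^2-\tfrac12Y^2.$$
All eigenvalues of the fast subsystem equal $-1$.

By Fenichel (1971, 1979), for small $\delta>0$ there is an attracting, locally invariant three-dimensional manifold over our ball. The flow on it tends to (12) in $C^3$, jointly with $\gamma$, and it has a $C^1$ stable fibration. For fixed small $\delta$, this structure persists under small smooth perturbations. Fix such a $\delta$. For $M=3$, use (12) itself.

Choose the coefficients in (10) so that (11) reduces to this equation at $\epsilon=0$. For every small $\epsilon$, the resulting family of networks has return maps (14), with $b=b_H$, on its attracting three-dimensional manifold. Choose $a$ by Berger's theorem, and let $\mu$ be the suspension of the resulting measure. It is ergodic. The stable fibres through its basin fill a set of positive volume, so it is physical.

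By the formulas of Pesin and Abramov, its entropy in the rescaled time is at least $\lambda_H$ divided by the maximal return time. In the original time this gives $h(\mu)\ge c\epsilon$, with $c$ independent of $\epsilon$.

On the support of $\mu$, the $Y_j$ and $Y_j'$ are uniformly bounded. Hence
$$\dot m_j=g\varrho\,\epsilon^{M+j}Y_j'=O(\epsilon^{M+1}).$$
Both $u$ and $\theta$ tend to $\vartheta e_M$, so $\bar H\to s_0I$. Now (2) gives $\sigma(\mu)\le C\epsilon^{2M+2}$. Taking $\epsilon=h/c$ completes the proof. ∎

## Discussion

Chaos in an associative memory always requires dissipation, and three patterns suffice to produce it. The dissipation need not be large, so the coincidence observed by Aguilera et al. (2025) does not hold for all networks. The least entropy production per spin and per unit of macroscopic information is of order $h^{2M+1}$. Each additional pattern saves a factor of order $h^2$ as $h\to0$.

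The lower bound extends beyond spin networks. A reversible mass-action reaction network has velocity $F=\sum_r\nu_r(j_r^+-j_r^-)$ and entropy production $\sum_r(j_r^+-j_r^-)\log(j_r^+/j_r^-)$. On a compact forward-invariant set, the latter is at least $c|F|^2$. Theorem 2 then gives $\sigma\ge ch^{2M+2}$, with $M$ the number of independent concentrations.

Several questions remain open. We have not optimized the dependence of the constants on $M$ and $L$. The optimal attractors have diameter $O(h^M)$, so resolving them requires increasingly large networks, and the cost at fixed $N$ is a different problem. Finally, Theorem 1(a) covers both orders of the limits $N\to\infty$ and $t\to\infty$, whereas Theorem 1(b) takes $N\to\infty$ first. We do not claim that the stationary laws of the finite networks select these attractors.
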